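# Stability of transitivity in unified set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalarization in unified set optimization rests on the transitivity condition $S+S\subseteq S$, which makes the sup-inf oriented distance monotone. We ask whether a set $S$ with $0\in\operatorname{cl}S$, for which monotonicity holds up to an error $\varepsilon$, is close to a transitive set. Closeness is measured by the difference of the oriented distances on the unit ball. We show that the worst-case distance has exact order $\varepsilon\log(1/\varepsilon)$ in every nonzero finite-dimensional normed space, and that it does not tend to zero in any infinite-dimensional one. For subsets of a fixed solid closed convex cone with a bounded base, it is asymptotically $d\,\varepsilon\log(1/\varepsilon)$ up to absolute constants in dimension $d$, and has order $\sqrt\varepsilon$ in infinite dimensions. Consequences for the scalarized problems and their solutions are derived.

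**Mathematics Subject Classification.** 49J53, 90C29, 39B82.

**Keywords.** Unified set optimization, oriented distance function, transitivity, Hyers–Ulam stability, additive semigroup.

## 1. Introduction

In set optimization the values of a set-valued map are compared through set relations. The unified approach allows the relation to be induced by an arbitrary proper subset $S$ of the image space in place of a convex cone. General preferences of this kind were studied for vector problems in [6, 17] and for set problems in [13].

The oriented distance $\Delta_S$ of Hiriart-Urruty [8] suits this setting because it needs neither convexity nor interior points. Its sup-inf extension was studied for cones in [7, 12], and related extensions for co-radiant and free-disposal sets in [1]. Khushboo and Lalitha [14] treated general sets $S$. Their monotonicity lemma, complete scalarization, existence theorem and final convergence theorem ([14], Lem. 3.10 and Thms. 3.18, 4.4, 5.4) all assume $S+S\subseteq S$.

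For a convex cone this assumption is automatic. For other sets admitted in [14], such as $\mathbb N\cup\{0\}$, an arbitrarily small perturbation can destroy it. This suggests the following question.

*If the scalarization induced by $S$ is almost monotone, is it close to the scalarization induced by a transitive set?*

Questions of this type go back to Hyers [10] for additive maps and to Hyers and Ulam [11] for convex functions. Approximate convexity is stable with a linear modulus in finite dimensions and is unstable in infinite dimensions; see [2, 3, 11]. The closest result for sets that are almost closed under addition is Schreiber's theorem [19] (see also [5]): an approximate subgroup of $\mathbb R^d$ lies at finite Hausdorff distance from a linear subspace. Metric and coarse approximate subgroups are investigated in [9, 15]. These works concern symmetric or almost symmetric sets, and the distance in Schreiber's theorem is not controlled by the error. We are not aware of an earlier quantitative result for semigroups.

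In this paper we determine the order of the best modulus of stability on the unit ball, in every nonzero normed space $Y$. In the table, $0\in\operatorname{cl}S$, $\varepsilon\to0$ is the error in monotonicity, and $K$ is a fixed solid closed convex cone with a bounded base.

| | $S\subseteq K$ | $S$ unrestricted |
|---|---|---|
| $\dim Y=d<\infty$ | $d\,\varepsilon\log(1/\varepsilon)$, absolute constants | $\varepsilon\log(1/\varepsilon)$, constants depending on $d$ |
| $\dim Y=\infty$ | $\sqrt\varepsilon$, constants depending on $K$ | at least $1/16$ |

Thus transitivity is stable on bounded sets exactly in finite dimensions. Unlike convexity, it has no linear modulus even on the real line.

Three ideas are borrowed: the doubling sequence of Hyers [10], the subset-sum argument of Eisenbrand and Shmonin [4], and the almost additive entropy function used by Ribe [16].

Section 2 introduces the defect of a preference set. Section 3 constructs transitive approximations, and Section 4 shows that their order is optimal. Section 5 treats set optimization problems, and Section 6 concludes.

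## 2. Preliminaries

Let $Y\neq\{0\}$ be a real normed space with closed unit ball $\mathbb B$, and let $\mathcal P(Y)$ be the family of its nonempty subsets. Logarithms are to base $2$, and $\mathbb N_0=\mathbb N\cup\{0\}$.

A set $T$ is *transitive* if $T+T\subseteq T$, and is a *monoid* if also $0\in T$. We write $\langle Z\rangle$ for the monoid generated by $Z$. A set is *locally finite* if its bounded subsets are finite.

For a nonempty proper subset $S$ of $Y$ and $A,B\in\mathcal P(Y)$, we put, as in [14],
$$A\preceq_S^l B\iff B\subseteq A-S,$$
$$\Delta_S(y)=\operatorname{dist}(y,S)-\operatorname{dist}(y,S^c),\qquad \mathcal D_S(A,B)=\sup_{b\in B}\inf_{a\in A}\Delta_S(a-b).$$
The function $\Delta_S$ is real-valued and $1$-Lipschitz ([20], Prop. 3.2), and $\operatorname{dist}(\cdot,S)=\max\{\Delta_S,0\}$. We call $S$ a *preference set* if moreover $0\in\operatorname{cl}S$.

**Definition 2.1.** The *defect* of a preference set $S$ and its *distance from transitivity* are
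$$\tau(S)=\sup_{y\in Y,\ s\in S}\big(\Delta_S(y+s)-\Delta_S(y)\big),\qquad \rho(S)=\inf_T\ \sup_{y\in\mathbb B}|\Delta_S(y)-\Delta_T(y)|,$$
where $T$ ranges over the nonempty proper transitive subsets of $Y$.

Since $0\in\operatorname{cl}S$, we have $\tau(S)\ge0$. The defect is exactly the error in the monotonicity property of [14], Lemma 3.10(i).

**Proposition 2.2.** *For a preference set $S$ and $\varepsilon\ge0$, the following assertions hold.*

(i) *$\tau(S)\le\varepsilon$ if and only if, for all $A,B,C\in\mathcal P(Y)$,*
$$A\preceq^l_SB\ \Rightarrow\ \mathcal D_S(A,C)\le\mathcal D_S(B,C)+\varepsilon .$$

(ii) *If $S$ is transitive, then $\tau(S)=0$. The converse holds if $S$ is open or closed.*

(iii) *If $\tau(S)\le\varepsilon$, then $\operatorname{dist}(s+s',S)\le\varepsilon$ for all $s,s'\in S$. The converse holds if $\operatorname{int}S=\emptyset$.*

*Proof.* (i) Let $\tau(S)\le\varepsilon$ and $A\preceq_S^lB$. For $b\in B$ there is $a\in A$ with $a-b\in S$, so $\Delta_S(a-c)\le\Delta_S(b-c)+\varepsilon$ for every $c$. Take infima and then suprema. For the converse use $A=\{y+s\}$, $B=\{y\}$ and $C=\{0\}$.

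(ii) If $S$ is transitive and $s\in S$, then $S+s\subseteq S$ and $S^c-s\subseteq S^c$. Hence $\Delta_S(y+s)\le\Delta_S(y)$. For the converse, note that $S=\{\Delta_S<0\}$ or $S=\{\Delta_S\le0\}$.

(iii) We have $\Delta_S(s+s')\le\tau(S)$. Conversely, the stated bound implies
$$\operatorname{dist}(y+z,S)\le\operatorname{dist}(y,S)+\operatorname{dist}(z,S)+\varepsilon\qquad(y,z\in Y),\tag{2.1}$$
and $\Delta_S=\operatorname{dist}(\cdot,S)$ when $\operatorname{int}S=\emptyset$. □

**Lemma 2.3.** *If $\tau(S)\le\varepsilon$, then (2.1) and the following assertions hold.*

(i) *$\Delta_S(y+z)\le\Delta_S(y)+\operatorname{dist}(z,S)+\varepsilon$ for all $y,z$.*

(ii) *If $\Delta_S(y)<-\varepsilon$ and $\Delta_S(z)<0$, then $\Delta_S(y+z)\le\Delta_S(y)+\Delta_S(z)+\varepsilon$.*

(iii) *$\operatorname{dist}(0,S^c)\le\varepsilon$.*

*Proof.* Inequality (2.1) was obtained above, and (i) follows from the Lipschitz property.

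For (ii), put $a=-\Delta_S(y)-\varepsilon$ and $b=-\Delta_S(z)$. Every $s$ with $\|s-z\|<b$ belongs to $S$, so $S$ contains the open ball of radius $a$ about $y+s$. These balls cover the open ball of radius $a+b$ about $y+z$.

If (iii) failed, then (ii) with $y=z=0$ would give $\Delta_S(0)\ge-\varepsilon$, a contradiction. □

Throughout, $K$ is a solid closed convex cone with a bounded base. Explicitly, we fix $\ell\in Y^*$ and $e\in Y$ of norm one, $\kappa\in(0,1]$ and $\beta\in(0,1/2]$ such that
$$\ell(y)\ge\kappa\|y\|\quad(y\in K),\qquad e+\beta\mathbb B\subseteq K.\tag{2.2}$$
Such cones exist in every $Y$, for instance $\{y:\ell(y)\ge\|y\|/2\}$. The *moduli of stability* are the following suprema over preference sets:
$$\omega_Y(\varepsilon)=\sup\{\rho(S):\tau(S)\le\varepsilon\},\qquad \omega_K(\varepsilon)=\sup\{\rho(S):\tau(S)\le\varepsilon,\ S\subseteq K\}.$$

The next example shows that one cannot in general approximate $S$ by a transitive subset or superset.

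**Example 2.4.** Let $Y=\mathbb R$, $0<\varepsilon<1/2$ and $S=\{0\}\cup(\mathbb Z+\varepsilon)$. Then $\tau(S)\le\varepsilon$. The only nonempty transitive subset of $S$ is $\{0\}$, and every transitive superset is $\varepsilon$-dense in $\mathbb R$. Nevertheless, $|\Delta_S-\Delta_{\mathbb Z}|\le\varepsilon$.

We shall use Dirichlet's theorem ([18], Ch. II): for real numbers $t_1,\dots,t_k$ and an integer $Q\ge2$, there are integers $q,a_1,\dots,a_k$ with $1\le q\le Q^k$ and $|qt_i-a_i|\le1/Q$ for all $i$.

## 3. Approximation by transitive preference sets

In this section $S$ is a preference set with $\tau(S)\le\varepsilon$, where $0<\varepsilon\le1/2$. We first reduce the approximation of $\Delta_S$ to a statement about ordinary distances.

**Lemma 3.1.** *Let $\alpha\ge\varepsilon$, and let $P$ be a nowhere dense monoid such that*
$$\operatorname{dist}(s,P)\le\alpha\quad(s\in\operatorname{cl}S\cap2\mathbb B),\qquad \operatorname{dist}(p,S)\le\alpha(1+\|p\|)\quad(p\in P).$$
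*Then there is a closed monoid $T\ne Y$ with $|\Delta_S-\Delta_T|\le9\alpha$ on $\mathbb B$.*

*Proof.* We may assume that $P$ is closed. Put $U=\{u\in2\mathbb B:\Delta_S(u)\le-8\alpha\}$. Let $W$ be the closure of the set of sums
$$w=p+u_1+\dots+u_n,\qquad p\in P,\ u_i\in U,\ n\ge1 .$$
Then $T=P\cup W$ is a closed monoid containing $U$.

If such a sum has $\|w\|<3$, then $\|p\|\le3+2n$. Lemma 2.3(i) and (ii) give
$$\Delta_S(w)\le-8n\alpha+n\varepsilon+\alpha(4+2n)\le-\alpha .$$
Hence every $z\in S^c$ with $\|z\|<3$ lies outside the closed set $W$. As $P$ has empty interior, every such $z$ belongs to $\operatorname{cl}(T^c)$. In particular $T\neq Y$, by Lemma 2.3(iii).

Let $y\in\mathbb B$ and $r=\operatorname{dist}(y,S^c)$. Then $r\le1+\varepsilon<2$, so the preceding paragraph gives $\operatorname{dist}(y,T^c)\le r$. If $r>8\alpha$, then $y+(r-8\alpha)\mathbb B\subseteq U\subseteq T$. Therefore
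$$0\le\operatorname{dist}(y,S^c)-\operatorname{dist}(y,T^c)\le8\alpha .$$
Both $\operatorname{cl}S$ and $T$ contain $0$, so the distances from $y$ to these sets can be computed within $2\mathbb B$. Since $W\cap2\mathbb B\subseteq S$, the assumptions yield
$$-3\alpha\le\operatorname{dist}(y,T)-\operatorname{dist}(y,S)\le\alpha .$$
Adding the last two displays proves the lemma. □

By (2.1), a sum of $n$ points of $S$ lies within $n\varepsilon$ of $S$. In finite dimensions this accumulation of errors becomes logarithmic once the points are moved slightly. Define
$$G=\{g\in Y:\operatorname{dist}(2^jg,S)\le\varepsilon\ \text{ for all }j\in\mathbb N_0\}.$$
Clearly $0\in G$, and $2g\in G$ whenever $g\in G$.

**Lemma 3.2.** *If $\dim Y=d<\infty$, then the following assertions hold.*

(i) *For each $s\in\operatorname{cl}S$ there is $g\in G$ with $\|g-s\|\le\varepsilon$. If $S\subseteq K$, one can take $g\in K$.*

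(ii) *If $g_1,\dots,g_n\in G$ and $\sum_i\|g_i\|\le L$, then*
$$\operatorname{dist}(g_1+\dots+g_n,S)\le6d\varepsilon\log(2+L/\varepsilon).$$

*Proof.* (i) Put $s_0=s$ and choose $s_{j+1}\in\operatorname{cl}S$ with $\|s_{j+1}-2s_j\|\le\varepsilon$. The sequence $2^{-j}s_j$ is Cauchy, and its limit $g$ satisfies $\|2^jg-s_j\|\le\varepsilon$ for all $j$. If $S\subseteq K$, then $g\in K$.

(ii) Discard the zero terms and put $m=\lceil d\log(2+L/\varepsilon)\rceil\ge d$. Suppose $n>m$. The $2^n$ subset sums lie in the ball of radius $L/2$ about $\frac12\sum_ig_i$. Let $\delta$ be the least distance between sums over two different index sets. If $\delta>0$, comparison of volumes gives $2^n\le(1+L/\delta)^d$. In all cases $\delta\le2L2^{-n/d}$.

Removing common indices, we find disjoint index sets $I,J$, not both empty, with
$$\Big\|\sum_{i\in I}g_i-\sum_{i\in J}g_i\Big\|\le2L2^{-n/d}.$$
Label them so that $\sum_I\|g_i\|\le\sum_J\|g_i\|$. Then $J\neq\emptyset$. Delete the terms indexed by $J$ and double those indexed by $I$. The new family lies in $G$, has fewer terms, and still has total norm at most $L$. Its sum has moved by at most $2L2^{-n/d}$.

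Repeat this until at most $m$ terms remain. Each length occurs at most once, so the total displacement is at most
$$\sum_{n>m}2L2^{-n/d}=\frac{2L2^{-m/d}}{2^{1/d}-1}\le3d\varepsilon .$$
By (2.1), the final sum lies within $(2m-1)\varepsilon$ of $S$. Finally, $2m-1+3d\le6d\log(2+L/\varepsilon)$. □

Inside $K$, the total norm of a family is controlled by the norm of its sum. In general, cancellation can produce short vectors that are reached only by very long sums. The next lemma removes this difficulty by moving the generators once more.

**Lemma 3.3.** *For each $d$ there is a constant $c=c(d)$ with the following property. Let $\dim Y=d$, let $Z\subseteq\mathbb B$ have $m\ge1$ elements, and let $0<\delta\le1/2$. Then there is a locally finite monoid $P$ such that*

(a) *$Z\subseteq P+\delta\mathbb B$;*

(b) *every $p\in P$ lies within $\delta(1+\|p\|)$ of a sum of at most $(m/\delta)^c(1+\|p\|)$ elements of $Z$, repetitions and the empty sum being allowed.*

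*Proof.* Put
$$Q=\lceil8md/\delta\rceil,\qquad\theta=\frac{\delta}{16mQ^d},\qquad\mu=(1+1/\theta)^d,\qquad\eta_d=\theta/\mu .$$
For $r=d-1,\dots,0$, put successively
$$Q_r=\lceil8d/\eta_{r+1}\rceil,\qquad\zeta_r=\frac{\eta_{r+1}}{4Q_r^{2d}},\qquad\eta_r=\frac{\delta\zeta_r}{5\mu}.$$
Then $\eta_0\le\dots\le\eta_d$. Since $m/\delta\ge2$, we have $1/\eta_0\le(m/\delta)^c$ for some $c$ depending only on $d$. Define
$$\psi(y)=\min\{n\eta_0+\|y-z_1-\dots-z_n\|:\ n\ge0,\ z_i\in Z\}.$$
This function is subadditive, $0\le\psi\le\|\cdot\|$, and $\psi\le\eta_0$ on $Z$. For (b), it suffices to prove
$$\psi(p)\le\delta(1+\|p\|)\qquad(p\in P).\tag{3.1}$$

*Step 1: almost invertible generators.* Choose a sequence $v_1,\dots,v_r\in Z$, possibly empty, which satisfies
$$\operatorname{dist}(v_i,\operatorname{span}\{v_1,\dots,v_{i-1}\})>\theta,\qquad\psi(-v_i)\le\eta_i\qquad(1\le i\le r)$$
and cannot be extended. Then $r\le d$. Let $V$ be its linear span and $\Gamma$ the group it generates.

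For $v=\sum t_iv_i$ we have $|t_r|\le\|v\|/\theta$ and $\|v-t_rv_r\|\le(1+1/\theta)\|v\|$. By induction, $\sum|t_i|\le((1+1/\theta)^r-1)\|v\|\le\mu\|v\|$. As $\psi(\pm v_i)\le\eta_r$, it follows that
$$\psi(\gamma)\le\mu\eta_r\|\gamma\|\qquad(\gamma\in\Gamma).\tag{3.2}$$
Let $Z_1=\{z\in Z:\operatorname{dist}(z,V)\le\theta\}$ and $Z_2=Z\setminus Z_1$.

*Step 2: rounding $Z_1$.* For $z\in Z_1$ choose $t_i$ with $\|z-\sum t_iv_i\|\le\theta$. Dirichlet's theorem gives an integer $1\le q_z\le Q^d$ and a point $z'\in q_z^{-1}\Gamma$ with
$$\|z-z'\|\le\theta+\frac d{q_zQ}\le\delta .$$
For integers $0\le j<q_z$ we have $\|jz'\|\le2Q^d$ and
$$\psi(jz')\le j\eta_0+j\|z-z'\|\le2Q^d\theta+\frac dQ\le\frac{\delta}{4m}.$$
Let $H\subseteq V$ be the group generated by $\Gamma$ and the points $z'$. It is locally finite, being contained in $(\prod q_z)^{-1}\Gamma$. Each $h\in H$ has the form $\gamma+\sum_zj_zz'$ with $\gamma\in\Gamma$ and $0\le j_z<q_z$. Using (3.2) and $\mu\eta_r\le\theta$, we get
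$$\psi(h)\le\frac\delta4+\mu\eta_r(\|h\|+2mQ^d)\le\frac\delta2+\mu\eta_r\|h\|.\tag{3.3}$$
If $Z_2=\emptyset$, take $P=H$. Otherwise $r<d$, and the choice in Step 1 gives
$$\psi(-z)>\eta_{r+1}\qquad(z\in Z_2).\tag{3.4}$$

*Step 3: separation of $Z_2$ from $V$.* We claim that
$$\operatorname{dist}(y,V)\ge\zeta_r\qquad(y\in\operatorname{conv}Z_2).\tag{3.5}$$
Otherwise, Carathéodory's theorem gives $z_0,\dots,z_d\in Z_2$, convex weights $\lambda_i$ with $\lambda_0\ge1/(d+1)$, and numbers $t_j$ such that $\|\sum\lambda_iz_i-\sum t_jv_j\|<\zeta_r$.

There are at most $2d$ numbers $\lambda_i,t_j$. Hence there are integers $1\le q\le Q_r^{2d}$, $n_i$ and $a_j$ with $|q\lambda_i-n_i|\le1/Q_r$ and $|qt_j-a_j|\le1/Q_r$. Since $Q_r\ge8d$, we have $n_i\ge0$, $n_0\ge1$ and $\sum n_i\le2q$. For $\gamma=\sum a_jv_j$ and $w=\sum n_iz_i-\gamma$,
$$\|w\|\le q\zeta_r+2d/Q_r\le\eta_{r+1}/2,\qquad\|\gamma\|\le3q .$$
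Now $-z_0=(n_0-1)z_0+\sum_{i\ge1}n_iz_i-\gamma-w$. Therefore
$$\psi(-z_0)\le2q\eta_0+3q\mu\eta_r+\frac{\eta_{r+1}}2\le q\zeta_r+\frac{\eta_{r+1}}2<\eta_{r+1},$$
contrary to (3.4).

*Step 4: the monoid.* Put $P=H+\langle Z_2\rangle$. It satisfies (a). Let $p=h+z_1+\dots+z_n$ with $h\in H$ and $z_i\in Z_2$. By (3.5), $n\zeta_r\le\|p\|$, and so $\|h\|\le2\|p\|/\zeta_r$. Thus $P$ is locally finite. By (3.3),
$$\psi(p)\le n\eta_0+\psi(h)\le\frac\delta2+\frac{3\mu\eta_r}{\zeta_r}\|p\|,$$
which gives (3.1). □

We can now establish the upper estimates.

**Theorem 3.4.** *Let $S$ be a preference set with $\tau(S)\le\varepsilon$, where $0<\varepsilon\le1/2$. In each of the following cases there is a closed monoid $T\ne Y$ for which $\sup_{\mathbb B}|\Delta_S-\Delta_T|$ is at most the stated quantity:*

(i) *$C_d\,\varepsilon\log(1/\varepsilon)$, if $\dim Y=d<\infty$, where $C_d$ depends only on $d$;*

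(ii) *$54\,d\,\varepsilon\log\big(2+\frac1{\kappa\varepsilon}\big)$, if $\dim Y=d<\infty$ and $S\subseteq K$;*

(iii) *$18\sqrt{\varepsilon/\kappa}$, if $Y$ is arbitrary and $S\subseteq K$.*

*Proof.* We verify the assumptions of Lemma 3.1, using the inequality $\log(2+ta)\le t\log(2+a)$ for $t\ge1$ and $a\ge0$.

(i) Let $Z$ be a maximal subset of $G\cap3\mathbb B$ with mutual distances greater than $\varepsilon$. It has $m\le(1+6/\varepsilon)^d$ elements. By Lemma 3.2(i), every point of $\operatorname{cl}S\cap2\mathbb B$ is within $2\varepsilon$ of $Z$.

Apply Lemma 3.3 with the norm $\|\cdot\|/3$ and $\delta=\varepsilon$, and put $N=(m/\varepsilon)^c$. In the original norm, $Z\subseteq P+3\varepsilon\mathbb B$. Moreover, each $p\in P$ lies within $3\varepsilon(1+\|p\|)$ of a sum of elements of $G$ with total norm at most $3N(1+\|p\|)$. By Lemma 3.2(ii), we may take
$$\alpha=9d\varepsilon\log(2+3N/\varepsilon).$$
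This is at most a constant, depending only on $d$, times $\varepsilon\log(1/\varepsilon)$.

(ii) Choose $Z$ in the same way inside $G\cap K\cap3\mathbb B$, and put $P=\langle Z\rangle$. If $p=\sum z_i$ with $z_i\in Z$, then $\sum\|z_i\|\le\ell(p)/\kappa\le\|p\|/\kappa$. Hence $P$ is locally finite. By Lemma 3.2, we may take $\alpha=6d\varepsilon\log(2+1/(\kappa\varepsilon))$.

(iii) Put $h=\sqrt{\varepsilon/\kappa}\ge\varepsilon$. For $s\in S$ with $\|s\|\ge h$, let $s'=\lambda s$, where $\lambda\ge1$ is the least number with $\ell(\lambda s)\in\kappa\varepsilon\mathbb Z$. By (2.2), $\|s'-s\|\le\varepsilon$.

The monoid $P$ generated by these points lies in the closed nowhere dense set $\ell^{-1}(\kappa\varepsilon\mathbb Z)$. Also $\operatorname{dist}(\cdot,P)\le h$ on $\operatorname{cl}S$. If $p=s_1'+\dots+s_n'$, then $n\kappa h\le\|p\|$, and (2.1) gives
$$\operatorname{dist}(p,S)\le2n\varepsilon\le2h\|p\| .$$
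Thus we may take $\alpha=2h$. □

**Remark 3.5.** Under free disposal with respect to $K$, that is, $S+K\subseteq S$, the problem is elementary. Indeed, $S+S\subseteq S+2\varepsilon\mathbb B$, so $S+(2\varepsilon/\beta)e$ is transitive and $\rho(S)\le2\varepsilon/\beta$. The next section shows that no linear estimate survives in the unified setting.

## 4. Sharpness of the estimates

If $\rho(S)<\alpha$, then there is a nonempty transitive set $T$ such that
$$\operatorname{dist}(s,T)<\alpha\quad(s\in S\cap\mathbb B),\qquad\operatorname{dist}(t,S)<\alpha\quad(t\in T\cap\mathbb B).\tag{4.1}$$
All our lower bounds are obtained by excluding (4.1).

For $n\in\mathbb N_0^k$, let $|n|=\sum n_i$. Let $\mathbf 1_i$ be the $i$th coordinate vector and $\mathbf 1=(1,\dots,1)$. Put
$$a(n)=\max\{\#\{i:n_i>0\}-1,\ 0\},\qquad b(n)=\sum_{i<j}n_in_j .$$
Then
$$a\le b,\qquad a(n+n')\le a(n)+a(n')+1,\qquad b(n+n')\ge b(n)+b(n').\tag{4.2}$$

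**Lemma 4.1.** *Let $k\ge2$, $0<\varepsilon\le1/(4k)$, and $g_1,\dots,g_k\in\frac3{4k}\mathbb B$. Put $\pi(n)=\sum n_ig_i$ and*
$$S_n=\{\pi(n)+j\varepsilon e:\ j\in\mathbb Z,\ a(n)\le j\le b(n)\},\qquad S=\bigcup_{n\in\mathbb N_0^k}S_n .$$
*Then $S$ is a preference set with $\tau(S)\le\varepsilon$. Suppose also that*
$$\operatorname{dist}(\pi(n),S_{n'})\ge2k\varepsilon\qquad\text{whenever }|n|\le k,\ n'\ne n.\tag{4.3}$$
*Then no transitive set satisfies (4.1) with $\alpha=(k-1)\varepsilon/2$. In particular, $\rho(S)\ge(k-1)\varepsilon/2$.*

*Proof.* The set $S$ is countable and contains $0$. By (4.2), $S_n+S_{n'}\subseteq S_{n+n'}+\varepsilon\mathbb B$. Hence $\tau(S)\le\varepsilon$ by Proposition 2.2(iii).

Suppose that a transitive set $T$ satisfies (4.1). Note that $\alpha\le1/8$, $3\alpha<2k\varepsilon$ and $S_{j\mathbf 1_i}=\{jg_i\}$. Choose $t_i\in T$ with $\|t_i-g_i\|<\alpha$. We show by induction that
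$$\|jt_i-jg_i\|<\alpha\qquad(1\le j\le k).$$
If this holds for some $j<k$, then $(j+1)t_i$ is at distance less than $2\alpha$ from $(j+1)g_i$, and so belongs to $T\cap\mathbb B$. Some $s\in S$ is therefore at distance less than $\alpha$ from $(j+1)t_i$. Then $\|s-(j+1)g_i\|<3\alpha$, and (4.3) forces $s=(j+1)g_i$. This completes the induction.

Thus $\|t_i-g_i\|<\alpha/k$. The point $t=\sum t_i$ belongs to $T\cap\mathbb B$ and satisfies $\|t-\pi(\mathbf 1)\|<\alpha$. Hence some $s\in S$ satisfies $\|s-\pi(\mathbf 1)\|<2\alpha$. By (4.3), $s\in S_{\mathbf 1}$. But then $\|s-\pi(\mathbf 1)\|\ge a(\mathbf 1)\varepsilon=2\alpha$, a contradiction. □

If $\dim Y=\infty$, we can choose inductively unit vectors $f_1,f_2,\dots$ such that $f_j$ is at distance $1$ from $\operatorname{span}\{e,f_1,\dots,f_{j-1}\}$. Considering the last nonzero coefficient, we obtain
$$\operatorname{dist}\Big(\sum m_jf_j,\ \mathbb Re\Big)\ge1\tag{4.4}$$
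for every nontrivial finite combination with integer coefficients.

**Theorem 4.2.** *Let $K$ satisfy (2.2). The following assertions hold as $\varepsilon\downarrow0$.*

(i) *If $\dim Y=d<\infty$, then*
$$\frac d8\le\liminf\frac{\omega_K(\varepsilon)}{\varepsilon\log(1/\varepsilon)}\le\limsup\frac{\omega_K(\varepsilon)}{\varepsilon\log(1/\varepsilon)}\le54d .$$
*The same inequalities hold for $\omega_Y$, with $C_d$ in place of $54d$.*

(ii) *If $\dim Y=\infty$, then*
$$\frac{\sqrt\beta}4\le\liminf\frac{\omega_K(\varepsilon)}{\sqrt\varepsilon}\le\limsup\frac{\omega_K(\varepsilon)}{\sqrt\varepsilon}\le\frac{18}{\sqrt\kappa}.$$

*Proof.* The upper bounds follow from Theorem 3.4. As $\omega_K\le\omega_Y$, it remains to bound $\omega_K$ from below.

(i) Fix $0<\lambda<d/4$ and put $k=\lfloor\lambda\log(1/\varepsilon)\rfloor$. For all small $\varepsilon$ we have $k\ge\max\{2,1/(4\beta)\}$ and
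$$16^k(16k^4\varepsilon)^d<1.\tag{4.5}$$
In particular $16k^2\varepsilon<1$. Choose $g_1,\dots,g_k$ independently and uniformly in the ball with centre $e/(2k)$ and radius $r=1/(8k^2)$. This ball lies in $K\cap\frac3{4k}\mathbb B$.

Let $n\neq n'$, and condition on all the vectors except one $g_i$ with $n_i\ne n_i'$. Comparison of volumes shows that the event $\|\pi(n)-\pi(n')\|\le2k^2\varepsilon$ has probability at most $(16k^4\varepsilon)^d$. There are $\binom{2k}k\le4^k$ vectors $n$ with $|n|\le k$. By (4.5), we can fix the $g_i$ so that
$$\|\pi(n)-\pi(n')\|>2k^2\varepsilon\qquad(n\ne n',\ |n|,|n'|\le k).$$
Since $b(n')\le k^2/2$ for $|n'|\le k$, this gives (4.3) for such $n'$.

Now let $|n|\le k<|n'|$ and $s\in S_{n'}$. For a functional $e^*$ with $\|e^*\|=e^*(e)=1$,
$$e^*(s-\pi(n))\ge(k+1)\Big(\frac1{2k}-r\Big)-k\Big(\frac1{2k}+r\Big)\ge\frac1{8k}\ge2k\varepsilon .$$
Thus (4.3) holds in all cases. As $S\subseteq K$, Lemma 4.1 gives $\omega_K(\varepsilon)\ge(k-1)\varepsilon/2$. Let $\varepsilon\downarrow0$ and then $\lambda\uparrow d/4$.

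(ii) Put $k=\lfloor\sqrt{\beta/(4\varepsilon)}\rfloor$ and $g_i=(e+\beta f_i)/(2k)\in K\cap\frac3{4k}\mathbb B$. By (4.4), the distances in (4.3) are at least $\beta/(2k)\ge2k\varepsilon$. For small $\varepsilon$, Lemma 4.1 again gives $\omega_K(\varepsilon)\ge(k-1)\varepsilon/2$. □

Without the cone, stability fails completely in infinite dimensions. The multiples $jg_i$ in Lemma 4.1 are replaced by telescoping sums, which remain in the unit ball.

**Theorem 4.3.** *If $\dim Y=\infty$, then for every $\varepsilon>0$ there is a closed preference set $S$ with $\tau(S)\le\varepsilon$ and $\rho(S)\ge1/16$.*

*Proof.* Put $\alpha=1/16$. We may assume $\varepsilon\le\alpha$. Choose $k$ with $4\varepsilon\log k\ge1$. With $0\log0=0$, define
$$\phi(n)=\frac{|n|\log|n|-\sum_in_i\log n_i}{4k\log k}\qquad(n\in\mathbb N_0^k,\ |n|\le k).$$
Then $0\le\phi\le1/4$, $\phi(j\mathbf 1_i)=0$ and $\phi(\mathbf 1)=1/4$. For $u,v\ge0$ we have
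$$0\le(u+v)\log(u+v)-u\log u-v\log v\le u+v .$$
It follows that
$$|\phi(n+n')-\phi(n)-\phi(n')|\le\varepsilon\qquad(|n+n'|\le k).\tag{4.6}$$

Relabel the vectors $f_j/4$ as $y_n$, $n\in\mathbb N_0^k$. Let $\Lambda$ be the monoid generated by the differences $x_{n,i}=y_{n+\mathbf 1_i}-y_n$. Since the $y_n$ are linearly independent, the assignment $y_n\mapsto n$ induces an additive map $\nu:\Lambda\to\mathbb N_0^k$ with $\nu(x_{n,i})=\mathbf 1_i$. Put
$$S=\{z+\phi(\nu(z))e:\ z\in\Lambda,\ |\nu(z)|\le k\}\ \cup\bigcup_{z\in\Lambda,\ |\nu(z)|>k}(z+\mathbb Re).$$
By (4.4), the lines $z+\mathbb Re$, $z\in\Lambda$, are at mutual distance at least $1/4$. Hence $S$ is closed and has empty interior. It contains $0$ and all the $x_{n,i}$. By (4.6) and Proposition 2.2(iii), $\tau(S)\le\varepsilon$.

Suppose that a transitive set $T$ satisfies (4.1). Choose $\xi_{n,i}$ with $\|\xi_{n,i}\|<\alpha$ and $x_{n,i}+\xi_{n,i}\in T$. Regard $(n,i)$ as a directed edge from $n$ to $n+\mathbf 1_i$. For a directed path from $n$ to $n+m$ with $1\le|m|\le k$, let $\xi$ be the sum of the vectors $\xi_{n',i}$ over its edges. We claim that
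$$\|\xi-\phi(m)e\|<\alpha.\tag{4.7}$$

This is clear for one edge. For a longer path, induction and (4.6) give $\|\xi-\phi(m)e\|<3\alpha$. By transitivity, $t=y_{n+m}-y_n+\xi$ belongs to $T$, and $\|t\|\le\frac12+\frac14+3\alpha<1$. Choose $s\in S$ with $\|s-t\|<\alpha$. Then $s$ is at distance less than $4\alpha=1/4$ from the point $y_{n+m}-y_n+\phi(m)e$. This is the only point of $S$ on its line, so it equals $s$. The claim follows.

Let $\bar\xi_i$ be the mean of $\xi_{n,i}$ over $n\in\{0,\dots,N-1\}^k$. The mean of $\xi_{n+m,i}$ over the same cube differs from $\bar\xi_i$ by at most $2\alpha|m|/N$. Average (4.7) over the translates of the straight path from $0$ to $k\mathbf 1_i$, and over the translates of one path from $0$ to $\mathbf 1$. This gives
$$\|k\bar\xi_i\|\le\alpha+\frac{2\alpha k^2}N,\qquad\Big\|\sum_{i=1}^k\bar\xi_i-\frac e4\Big\|\le\alpha+\frac{2\alpha k^2}N .$$
Therefore $1/4\le2\alpha+4\alpha k^2/N$, which is false for large $N$. □

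**Corollary 4.4.** *We have $\omega_Y(\varepsilon)\to0$ as $\varepsilon\downarrow0$ if and only if $\dim Y<\infty$. In no space $Y\ne\{0\}$ is there a constant $C$ such that every preference set $S$ with $\tau(S)\le1$ admits a transitive set $T$ with $\sup_Y|\Delta_S-\Delta_T|\le C$.*

*Proof.* The first assertion follows from Theorems 3.4 and 4.3. For $R>0$ we have
$$\Delta_{RS}(Ry)=R\Delta_S(y),\qquad\tau(RS)=R\tau(S).\tag{4.8}$$
A constant $C$ as stated would thus give $\omega_Y(\varepsilon)\le C\varepsilon$, contrary to Theorems 4.2 and 4.3. □

## 5. Consequences for set optimization problems

Let $X$ be a normed space, let $\emptyset\ne M\subseteq X$, and let $F:X\rightrightarrows Y$ have nonempty values. Write $F(M)=\bigcup_{x\in M}F(x)$.

Following [13, 14], a point $\bar x\in M$ is an *$S$-$l$-minimizer* if no $x\in M\setminus\{\bar x\}$ satisfies $F(x)\preceq_S^lF(\bar x)$. It is an *$S$-$l$-minimal solution* if $x\in M$ and $F(x)\preceq_S^lF(\bar x)$ imply $F(\bar x)\preceq_S^lF(x)$. The scalar problem of [14] with parameter $u\in M$ minimizes
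$$\Theta_S(x,u)=\mathcal D_S(F(x),F(u))$$
over $x\in M$.

The next theorem replaces an almost transitive preference by one quasi order, simultaneously for all problems of a given size.

**Theorem 5.1.** *Let $\dim Y=d<\infty$, let $S$ be a preference set with $\tau(S)\le\varepsilon$, and let $R\ge2\varepsilon>0$. Put $\eta=C_d\,\varepsilon\log(R/\varepsilon)$. There is a closed set $T\ne Y$, inducing a quasi order $\preceq_T^l$, such that the following assertions hold whenever $\operatorname{diam}F(M)\le R$.*

(i) *$|\Theta_S-\Theta_T|\le\eta$ on $M\times M$. In particular, a minimizer of either of $\Theta_S(\cdot,u)$ and $\Theta_T(\cdot,u)$ minimizes the other up to $2\eta$.*

(ii) *If $\bar x\in M$ and $\Theta_S(x,\bar x)>\eta$ for all $x\in M\setminus\{\bar x\}$, then $\bar x$ is a $T$-$l$-minimizer. The same holds with $S$ and $T$ interchanged.*

(iii) *Let $M$ be compact and let $F$ be continuous and compact-valued on $X$. If $\bar x\in M$, $\gamma>0$ and $\Theta_S(x,\bar x)\ge\gamma\|x-\bar x\|$ for all $x\in M$, then there is a $T$-$l$-minimal solution within $\eta/\gamma$ of $\bar x$.*

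*Proof.* By Theorem 3.4(i) and (4.8), there is a closed monoid $T\neq Y$ with $|\Delta_S-\Delta_T|\le\eta$ on $R\mathbb B$. This gives (i). Assertion (ii) follows because $A\preceq_T^lB$ implies $\mathcal D_T(A,B)\le0$, and likewise for $S$.

Under the assumptions of (iii), $\Theta_T$ is continuous, and $F(x)\preceq_T^lF(u)$ is equivalent to $\Theta_T(x,u)\le0$ ([14], Thms. 4.1 and 3.1(i)). Hence the sets
$$L(u)=\{x\in M:F(x)\preceq_T^lF(u)\}$$
are compact. Also $u\in L(u)$, and $L(x)\subseteq L(u)$ for $x\in L(u)$. By compactness and Zorn's lemma, the family $\{L(u):u\in L(\bar x)\}$ has a minimal member $L(\hat x)$. Then $\hat x$ is a $T$-$l$-minimal solution, and
$$\gamma\|\hat x-\bar x\|\le\Theta_S(\hat x,\bar x)\le\Theta_T(\hat x,\bar x)+\eta\le\eta.\qquad\square$$

**Remark 5.2.** For fixed $d$, the order of $\eta$ is optimal in (i) and (ii), already for two feasible points. Let $R=1$, let $S$ be the set in the proof of Theorem 4.2(i), and put $\alpha=(k-1)\varepsilon/2$. Let $T$ be any nonempty proper transitive set. By Lemma 4.1, some $y\in\mathbb B$ belongs to one of the sets $S,T$ and is at distance at least $\alpha$ from the other. For $M=\{0,1\}$, $F(0)=\{0\}$, $F(1)=\{y\}$ and $\bar x=0$, both assertions fail for every $\eta<\alpha$.

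## 6. Conclusions

We have determined the order at which almost monotone oriented distance scalarizations can be approximated, on bounded sets, by those of transitive preferences. In finite dimensions the loss is exactly one logarithmic factor. In infinite dimensions there is no stability in general, but confinement to a solid cone with a bounded base restores it with the sharp exponent $1/2$.

For subsets of such a cone in dimension $d$, the asymptotic constant is proportional to $d$. For unrestricted sets, Lemma 3.3 gives a much larger constant $C_d$, and we do not know whether linear growth in $d$ holds there as well.

## References

[1] Q.H. Ansari and P.K. Sharma, Some properties of generalized oriented distance function and their applications to set optimization problems. *J. Optim. Theory Appl.* **193** (2022) 247–279.

[2] E. Casini and P.L. Papini, A counterexample to the infinity version of the Hyers and Ulam stability theorem. *Proc. Amer. Math. Soc.* **118** (1993) 885–890.

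[3] S.J. Dilworth, R. Howard and J.W. Roberts, On the size of approximately convex sets in normed spaces. *Studia Math.* **140** (2000) 213–241.

[4] F. Eisenbrand and G. Shmonin, Carathéodory bounds for integer cones. *Oper. Res. Lett.* **34** (2006) 564–568.

[5] A. Fish, Extensions of Schreiber's theorem on discrete approximate subgroups in $\mathbb R^d$. arXiv:1901.08055 (2019).

[6] F. Flores-Bazán and E. Hernández, A unified vector optimization problem: complete scalarizations and applications. *Optimization* **60** (2011) 1399–1419.

[7] T.X.D. Ha, A Hausdorff-type distance, a directional derivative of a set-valued map and applications in set optimization. *Optimization* **67** (2018) 1031–1050.

[8] J.B. Hiriart-Urruty, Tangent cones, generalized gradients and mathematical programming in Banach spaces. *Math. Oper. Res.* **4** (1979) 79–97.

[9] E. Hrushovski and A. Rodríguez Fanlo, On metric approximate subgroups. arXiv:2209.01262 (2022).

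[10] D.H. Hyers, On the stability of the linear functional equation. *Proc. Natl. Acad. Sci. USA* **27** (1941) 222–224.

[11] D.H. Hyers and S.M. Ulam, Approximately convex functions. *Proc. Amer. Math. Soc.* **3** (1952) 821–828.

[12] B. Jiménez, V. Novo and A. Vílchez, Characterization of set relations through extensions of the oriented distance. *Math. Methods Oper. Res.* **91** (2020) 89–115.

[13] Khushboo and C.S. Lalitha, A unified minimal solution in set optimization. *J. Global Optim.* **74** (2019) 195–211.

[14] Khushboo and C.S. Lalitha, Scalarization and convergence in unified set optimization. *RAIRO-Oper. Res.* **55** (2021) 3603–3616.

[15] A. Leitner and F. Vigolo, An invitation to coarse groups. arXiv:2203.08591 (2022).

[16] M. Ribe, Examples for the nonlocally convex three space problem. *Proc. Amer. Math. Soc.* **73** (1979) 351–355.

[17] A.M. Rubinov and R.N. Gasimov, Scalarization and nonlinear scalar duality for vector optimization with preferences that are not necessarily a pre-order relation. *J. Global Optim.* **29** (2004) 455–477.

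[18] W.M. Schmidt, Diophantine Approximation. Lecture Notes in Mathematics, Vol. 785. Springer, Berlin (1980).

[19] J.-P. Schreiber, Approximations diophantiennes et problèmes additifs dans les groupes abéliens localement compacts. *Bull. Soc. Math. France* **101** (1973) 297–332.

[20] A. Zaffaroni, Degrees of efficiency and degrees of minimality. *SIAM J. Control Optim.* **42** (2003) 1071–1086.
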